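\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\title{\bfseries A Counting Proof of Exact Multiscale Recovery for Sparse Mellin Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exact multiscale recovery theorem of Deng and Yang, which identifies a sum of $r$ complex powers from $2r$ samples on each of two incommensurate geometric grids. One polynomial identity and the pigeonhole principle take the place of Prony's theorem, Hankel and Vandermonde matrices, and minimum-cost matching. The same argument turns the pairing hypothesis of the theorem into a necessary and sufficient condition when the exponents are unrestricted. It also shows that $\lfloor\log_2r\rfloor+2$ suitable scales give uniqueness with no hypothesis on the nodes or the weights.
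\end{abstract}

\section{Introduction}

A geometric grid sees a power function only through the factor by which it changes from one grid point to the next. Fix $x_0>0$ and consider the sparse Mellin sum
\begin{equation}\label{eq:model}
f(x)=\sum_{\ell=1}^{r}a_\ell x^{\alpha_\ell}
=\sum_{\ell=1}^{r}w_\ell\,(x/x_0)^{\alpha_\ell},
\qquad w_\ell=a_\ell x_0^{\alpha_\ell}\ne0,
\end{equation}
with distinct exponents $\alpha_\ell\in\C$. At a scale $q\in(0,1)$ its samples are
$$
f(x_0q^n)=\sum_{\ell=1}^{r}w_\ell\,(q^{\alpha_\ell})^n .
$$
We call $w_\ell$ the weights and $q^{\alpha_\ell}$ the nodes. Adding $2\pi i/\log q$ to an exponent leaves its node unchanged, so one grid cannot determine a complex spectrum.

Deng and Yang \cite[Theorem~3.5]{DY} proved that two incommensurate grids do determine it, provided that the nodes are distinct at each scale and that either the weights are distinct or a compatibility gap holds. This is the main identifiability result of their paper. Their proof, the only one we know, follows the stages of a reconstruction algorithm. It first invokes Prony's theorem \cite{Prony} on each grid, for which they develop a Hankel factorization, its determinant and a matrix pencil. It then pairs the two lists of nodes, by weight or by a minimum-cost bipartite matching. Finally it applies a classification of aliasing lattices. Most of the work lies in the first stage. An elementary proof of that stage alone, by an annihilating filter and two Vandermonde systems, can be found in \cite[Theorem~2]{DKP}.

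For uniqueness, nothing has to be reconstructed. Suppose that a sum $g$ with at most $r$ terms has the same samples as $f$. A single linear combination of the samples of $f-g$ shows that each node of $f$ must be met by a term of $g$. There are just enough terms for this, so each node is met exactly once, and with the correct weight. This count gives the order, the nodes and the weights together. The two scales can then be compared one term at a time, with no optimization over pairings.

The ingredients are classical. Subtracting two candidates and testing the difference against an interpolating polynomial is a standard device; the closest formulation is that of Diederichs, Kolountzakis and Papageorgiou \cite[Theorem~3]{DKP}. We use it with repeated nodes allowed, so that nothing need be assumed about the nodes of $g$. Pairing by distinct amplitudes is used in \cite{DY}, and earlier in undersampled frequency estimation \cite[Theorem~1]{XZX}. Our final step, which uses the irrational ratio, is the same as in \cite{DY}; Cuyt and Lee \cite[Lemma~1]{CL} give the analogue for coprime sampling rates. Our contribution is the direct route through these ideas, and the sharper statements that it yields.

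Section~\ref{sec:cancel} proves the polynomial identity and Section~\ref{sec:recovery} deduces the theorem. These two sections contain the entire proof and use no outside result. Section~\ref{sec:sharp} treats sharpness and additional scales. Appendix~\ref{sec:contour} comments on the separate contour-counting theorem of \cite{DY}.

\section{Geometric sampling and cancellation at a node}
\label{sec:cancel}

If a short sum vanishes on enough of a grid, its terms must cancel node by node. In the following lemma the coefficients may be zero and the exponents may repeat.

\begin{lemma}[Cancellation at a node]\label{lem:cancel}
Let $F(x)=\sum_{\nu=1}^{N}c_\nu(x/x_0)^{\xi_\nu}$ vanish at $x_0q^n$ for $n=n_0,\dots,n_0+N-1$, and put $z_\nu=q^{\xi_\nu}$. Then
$$
\sum_{\nu:\,z_\nu=\lambda}c_\nu=0
\qquad\text{for every }\lambda\in\{z_1,\dots,z_N\}.
$$
\end{lemma}

\begin{proof}
The polynomial $P(z)=\prod_{\nu:\,z_\nu\ne\lambda}(z-z_\nu)$ has degree less than $N$. Writing $P(z)=\sum_{n=0}^{N-1}b_nz^n$, we have
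$$
0=\sum_{n=0}^{N-1}b_nF(x_0q^{n_0+n})
=\sum_{\nu=1}^{N}c_\nu z_\nu^{n_0}P(z_\nu)
=\lambda^{n_0}P(\lambda)\sum_{\nu:\,z_\nu=\lambda}c_\nu ,
$$
and $\lambda^{n_0}P(\lambda)\ne0$.
\end{proof}

\section{Two-scale identifiability and exact recovery}
\label{sec:recovery}

Fix $q_1,q_2\in(0,1)$. Let $\Omega\subset\C$ be the admissible set in which exponents are sought, and assume that it contains $\alpha_1,\dots,\alpha_r$. The choice $\Omega=\C$ means that there is no prior restriction. The compatibility cost of \cite{DY} is
$$
d_\Omega(z_1,z_2)
=\inf_{\beta\in\Omega}
\bigl(|q_1^\beta-z_1|^2+|q_2^\beta-z_2|^2\bigr)^{1/2}.
$$
It vanishes on each pair $(q_1^{\alpha_\ell},q_2^{\alpha_\ell})$, so their gap assumption reads as follows.

\begin{assumption}\label{ass:gap}
For some $\gamma>0$, one has $d_\Omega(q_1^{\alpha_k},q_2^{\alpha_\ell})\ge\gamma$ whenever $k\ne\ell$.
\end{assumption}

\begin{theorem}[Exact multiscale recovery {\cite[Theorem~3.5]{DY}}]\label{thm:main}
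Let $f$ be as in \eqref{eq:model}. For $j=1,2$, sample $f$ at $x_0q_j^n$ for $2r$ consecutive integers $n$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item at each scale $q_j$, no two of $q_j^{\alpha_1},\dots,q_j^{\alpha_r}$ coincide;
\item $\log q_1/\log q_2$ is irrational;
\item no two of $w_1,\dots,w_r$ coincide, or Assumption~\ref{ass:gap} holds.
\end{enumerate}
Then no sum of fewer than $r$ complex powers has these samples. Any sum of $r$ powers with exponents in $\Omega$ that has these samples consists of the terms $a_\ell x^{\alpha_\ell}$, in some order. In particular, when the weights are distinct this holds with $\Omega=\C$.
\end{theorem}

\begin{proof}
Let $g(x)=\sum_{k=1}^{m}v_k(x/x_0)^{\beta_k}$, with $m\le r$, have the same samples. Since $f-g$ has at most $2r$ terms, Lemma~\ref{lem:cancel} and (i) give, for every $\ell$ and $j$,
$$
w_\ell=\sum_{k\in K_{\ell,j}}v_k,
\qquad\text{where}\quad
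K_{\ell,j}=\{k:\ q_j^{\beta_k}=q_j^{\alpha_\ell}\}.
$$
For fixed $j$, these $r$ subsets of $\{1,\dots,m\}$ are nonempty because $w_\ell\ne0$, and disjoint by (i). Hence $m=r$ and each of them is a singleton. This proves the first assertion.

Now let the $\beta_k$ lie in $\Omega$, and number them so that $K_{k,1}=\{k\}$ for all $k$. Fix $\ell$ and write $K_{\ell,2}=\{k\}$. Then
\begin{equation}\label{eq:link}
w_k=v_k=w_\ell,
\qquad
q_1^{\beta_k}=q_1^{\alpha_k},
\qquad
q_2^{\beta_k}=q_2^{\alpha_\ell}.
\end{equation}
Thus $w_k=w_\ell$ and $d_\Omega(q_1^{\alpha_k},q_2^{\alpha_\ell})=0$, so either alternative in (iii) forces $k=\ell$. By \eqref{eq:link}, both $(\beta_\ell-\alpha_\ell)\log q_1$ and $(\beta_\ell-\alpha_\ell)\log q_2$ then lie in $2\pi i\Z$. If $\beta_\ell\ne\alpha_\ell$, their quotient is rational, contrary to (ii). So $\beta_\ell=\alpha_\ell$ and $v_\ell=w_\ell$; that is, the $\ell$th term of $g$ is $a_\ell x^{\alpha_\ell}$.
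\end{proof}

\section{Sharpness, node collisions, and additional scales}
\label{sec:sharp}

\subsection{The exact pairing condition}

Hypothesis (iii) was used once, to obtain $k=\ell$ from \eqref{eq:link}. We can therefore read off the weakest possible substitute. Put $p_j=2\pi i/\log q_j$, so that $q_j^\alpha=q_j^\beta$ exactly when $\alpha-\beta\in p_j\Z$, and abbreviate $t=x/x_0$.

\begin{proposition}[Two-scale uniqueness criterion]\label{prop:criterion}
Assume (i) and (ii) of Theorem~\ref{thm:main}. The samples determine $f$ among all sums of at most $r$ complex powers if and only if
\begin{equation}\label{eq:criterion}
\alpha_k-\alpha_\ell\notin p_1\Z+p_2\Z
\qquad\text{whenever }k\ne\ell\text{ and }w_k=w_\ell .
\end{equation}
\end{proposition}

\begin{proof}
The relations \eqref{eq:link} give $w_k=w_\ell$ and
$$
\alpha_k-\alpha_\ell=(\alpha_k-\beta_k)+(\beta_k-\alpha_\ell)\in p_1\Z+p_2\Z .
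$$
So \eqref{eq:criterion} also forces $k=\ell$, and the proof of Theorem~\ref{thm:main} applies with $\Omega=\C$.

Conversely, let $k\ne\ell$, $w_k=w_\ell$ and $\alpha_k-\alpha_\ell=u_1+u_2$ with $u_j\in p_j\Z$. By (i), neither $u_j$ is zero. Hence
$$
w_\ell\,t^{\alpha_\ell}(1-t^{u_1})(1-t^{u_2})
$$
vanishes on both grids but not identically. Subtracting it from $f$ removes the terms with indices $k$ and $\ell$ and inserts two others. The result is a different sum with at most $r$ terms and the same samples.
\end{proof}

This exchange of two terms is the interchange familiar from matrices with prescribed row and column sums \cite{Ryser}. A failure condition for two coprime sampling rates is derived in \cite{HZSYC}.

For a concrete case, take $x_0=1$, $q_1=e^{-2\pi}$ and $q_2=e^{-\sqrt2\pi}$, so that $p_1=-i$ and $p_2=-i\sqrt2$. The sum $1+x^{i/2}$ satisfies (i) and \eqref{eq:criterion}, and is therefore determined without any prior restriction on its exponents. Yet (iii) fails for $\Omega=\C$. The weights are equal, and $d_\C(1,q_2^{i/2})=0$ because $q_1^{in}=1$ for $n\in\Z$ while the points $q_2^{in}$ are dense in the unit circle.

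The same scales explain the two conventions, implicit in \cite{DY}, that we made explicit in Theorem~\ref{thm:main}. The function
$$
(1-x^{i})(1-x^{i\sqrt2})
=\bigl(1+x^{i(1+\sqrt2)}\bigr)-\bigl(x^{i}+x^{i\sqrt2}\bigr)
$$
vanishes on both grids. It can be added to any $f$, so competing sums must be limited in length. Moreover, $1+x^{i(1+\sqrt2)}$ satisfies (i) and Assumption~\ref{ass:gap} with $\Omega=\{0,i(1+\sqrt2)\}$, and it has the same samples as $x^i+x^{i\sqrt2}$. Under the gap alternative, competing exponents must therefore be confined to $\Omega$.

\subsection{Uniqueness without conditions on the spectrum}

Lemma~\ref{lem:cancel} remains valid when nodes collide. With a few more scales, it removes both (i) and (iii). The doubling argument below is the usual one for the minimum distance of a product of parity-check codes.

\begin{proposition}\label{prop:many}
Let $q_1,\dots,q_s\in(0,1)$ be such that $1/\log q_1,\dots,1/\log q_s$ are linearly independent over $\Q$. Then $2r$ consecutive samples on each grid $\{x_0q_j^n\}$ distinguish all sums of at most $r$ complex powers if and only if $2^s>2r$, that is, $s\ge\lfloor\log_2r\rfloor+2$.
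\end{proposition}

\begin{proof}
Suppose that two different sums have the same samples. Let $S$ be the set of exponents with nonzero coefficient in their difference, so that $1\le|S|\le2r$. Put $G_0=\{0\}$ and $G_j=p_1\Z+\dots+p_j\Z$. We claim that
$$
|S\cap(\xi+G_j)|\ge2^j
\qquad(\xi\in S,\ 0\le j\le s).
$$
This is clear for $j=0$. For $j\ge1$, Lemma~\ref{lem:cancel} at the scale $q_j$ provides a point $\xi'\ne\xi$ of $S$ in $\xi+p_j\Z$. By linear independence, $\xi+G_{j-1}$ and $\xi'+G_{j-1}$ are disjoint subsets of $\xi+G_j$, and the claim follows by induction. Hence $2^s\le2r$.

Conversely, let $2^s\le2r$. The nonzero function $\prod_{j=1}^{s}(1-t^{p_j})$ vanishes on all the grids, and it is the difference of two sums with $2^{s-1}\le r$ terms each.
\end{proof}

\section{Conclusion}

Exact two-scale recovery follows from cancellation at each node and a count of the terms available to produce it. The count isolates the one place where a pairing hypothesis is needed. When the nodes are distinct and the exponents unrestricted, uniqueness fails precisely when two terms of equal weight can exchange their nodes at one scale. The argument concerns identifiability; computing the spectrum from the samples remains a task for methods such as those of \cite{CL,DY}.

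\appendix
\section{The contour count}
\label{sec:contour}

Independently of exact recovery, \cite[Theorem~4.3]{DY} shows that the number of eigenvalues of an $r\times r$ pencil $A(z)$ inside a simple closed $C^1$ contour $\Gamma$ survives a small perturbation $E(z)=\Delta_1-z\Delta_0$. Here $A(z)$ is invertible on $\Gamma$. The scalar criterion given there is Rouch\'e's theorem. The matrix criteria rest on the condition $\|A(z)^{-1}E(z)\|_2<2^{1/r}-1$ on $\Gamma$, which comes from an expansion in principal minors.

That expansion can also be avoided, and the constant raised to $1$. If $\|A^{-1}E\|_2<1$ on $\Gamma$, then for $0\le\tau\le1$ the polynomial $\Psi_\tau=\det(A+\tau E)$ has no zero on $\Gamma$, because $A+\tau E=A(I+\tau A^{-1}E)$ is invertible there. Its number of zeros inside the positively oriented contour is
$$
\frac1{2\pi i}\int_\Gamma\frac{\Psi_\tau'(z)}{\Psi_\tau(z)}\,dz .
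$$
This integer depends continuously on $\tau$, and so is constant. This observation is not new. It is the matrix case of the theorem of Gohberg and Sigal \cite{GS}, with the proof given in \cite[Lemma~2.1]{BH}.

\end{document}
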